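\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=28mm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tP}{\tilde{\mathbb{P}}}
\newcommand{\tQ}{\tilde{\mathbb{Q}}}
\newcommand{\tE}{\tilde{\mathbb{E}}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\G}{\mathscr{G}}
\newcommand{\HH}{\mathscr{H}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{\Large\bf Optimal investment for an insurer with exponential utility under the CEV model: arbitrary horizon and claim-dependent market coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}
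\begin{minipage}{135mm}
{\bf Abstract}\;\; An insurer maximizes the expected exponential utility of terminal wealth over square-integrable investments in a stock with constant elasticity of variance (CEV). For Erlang interarrival times, constant market coefficients and nonnegative elasticity, Tian, Tian, Li and Li gave verification theorems under restrictions on the horizon and the parameters. We remove these restrictions and enlarge the model. The insurance business may be any semimartingale independent of the Brownian motion that drives the stock. The drift and volatility coefficients may depend on its whole history, provided that both are bounded and the latter is bounded away from zero. The elasticity may be any real number, the stock being absorbed at zero. For every finite horizon, the value is finite if and only if it is finite without investment, and in that case there is a unique optimal strategy. We give pointwise bounds for this strategy, and a closed form when the coefficients are constant. When they depend on the Erlang phase, the elasticity is positive and the claims have the usual exponential moment, we identify the value function with a classical solution of the coupled Hamilton--Jacobi--Bellman system.

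\vspace{3mm}
{\bf Keywords:} Exponential utility; Renewal process; CEV model; Verification theorem; Minimal entropy martingale measure
\end{minipage}
\end{center}

\section{Introduction}

Investment problems for an insurer with exponential utility go back to \cite{Browne}; \cite{YangZhang} treats a surplus with jumps. For a CEV stock with constant coefficients, the Hamilton--Jacobi--Bellman (HJB) equation has a solution that is exponential-affine in a power of the price, see for example \cite{Gao,Gu}. Factor models are studied in \cite{BC,HSS}, and \cite{Muravey} solves a CEV problem with power utility by special functions.

The closest work is that of Tian, Tian, Li and Li \cite{TTLL}. There the interarrival times are generalized Erlang with observable phases, the drift $\mu$ and the volatility coefficient $\sigma$ are constant, and the elasticity $\beta$ is nonnegative. Theorems 3.3 and 4.3 of \cite{TTLL} identify the exponential-affine solution with the value function under additional conditions. For $\beta>0$ and interest rate $r$, these conditions limit the horizon unless $8(\mu-r)^2\le\mu^2$. They come from an exponential moment estimate of \cite{ZT}, which is needed because the market price of risk is unbounded.

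Two difficulties stand in the way of a general result. First, the admissible strategies of \cite{TTLL} are square integrable under the physical measure, whereas the general duality theory \cite{six,Fri,GR,KS} works with classes defined through martingale measures or lower bounds on wealth. One has to show that no square-integrable strategy beats the dual bound. Second, one has to show that the strategy supplied by duality is square integrable. When the market coefficients depend on the insurance history, there is no closed form from which to read this off. We derive a representation and pointwise bounds by shifting the Brownian path in the dual problem.

Such dependence makes the model a relative of the regime-switching models. A regime-switching CEV market is treated in \cite{CCS} under forward preferences, for which the optimal investment is myopic. With a utility of terminal wealth one is led instead to a reaction--diffusion system of the type studied in \cite{Bec,BS}. The existence theorem of \cite{BS} requires a source term that is bounded in the state variable, and ours is not.

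Throughout, the insurance business is independent of the Brownian motion driving the stock, the market coefficients are bounded, and $\sigma$ is bounded away from zero. Our contributions are the following.
\begin{enumerate}
\item[(1)] For every horizon, every real $\beta$, and any predictable dependence of $\mu,\sigma$ on the insurance history, we give a necessary and sufficient condition for a finite value. Under it there is a unique optimal square-integrable strategy, and its hedging term obeys pointwise bounds (Theorem \ref{thm:main}).
\item[(2)] For constant coefficients the solution is explicit (Theorem \ref{thm:const}). In particular, the value function of \cite{TTLL} is correct with none of the additional conditions, and so is its policy after a sign is corrected (Corollary \ref{cor:erlang}). For $\beta<0$, $\beta\ne-1/2$, absorption at zero produces an incomplete gamma term.
\item[(3)] For $\beta>0$ and coefficients that depend on the Erlang phase, under the moment assumption of \cite{TTLL} on the claims, we construct a classical solution of the HJB system and verify it for every horizon (Theorem \ref{thm:phase}). We also determine exactly when it is exponential-affine (Proposition \ref{prop:sens}).
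\end{enumerate}

Several tools are borrowed. The form of the minimal entropy density is from \cite{Fri,GR,KS}. Using exponential moments on short intervals only is a standard device, see \cite[Corollary 3.5.14]{KaSh} and, for linear backward equations, \cite{Yong}. Differentiation along Girsanov shifts is due to Bismut \cite{Bis}, and representations of optimal portfolios by conditional expectations in complete markets to Ocone and Karatzas \cite{OK}. The Feynman--Kac fixed point in Section \ref{sec:phase} follows \cite{BS}.

Section \ref{sec:model} sets up the problem, and Section \ref{sec:general} contains the general theorem. Sections \ref{sec:const} and \ref{sec:phase} treat constant and phase-dependent coefficients. Section \ref{sec:sens} examines how the policy depends on the price, and Section \ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Modelling}\label{sec:model}

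Fix $T>0$, $m>0$ and $r,\beta\in\mathbb{R}$. On a complete probability space $(\Omega,\F,\PP)$, let $(\G_t)_{t\le T}$ be a filtration satisfying the usual conditions, with $\G_0$ trivial. It records the insurance history. Let $W$ be a Brownian motion independent of $\G_T$. The insurer observes $(\F_t)$, the usual augmentation of $\G_t\vee\F^W_t$, and we take $\F=\F_T$. The proofs also use $(\HH_t)$, the usual augmentation of $\G_T\vee\F^W_t$.

The surplus without investment is a $(\G_t)$-semimartingale $C$. The bank account pays interest $r$, and the stock follows
\begin{equation}\label{eq:S}
dS_t=S_t(\mu_t\,dt+\sigma_tS_t^\beta\,dW_t),\qquad S_0=s>0.
\end{equation}
We always assume that
\begin{equation}\label{eq:standing}
\mu,\sigma\text{ are bounded and $(\G_t)$-predictable, and }\sigma\ge\underline\sigma>0 .
\end{equation}
The stock is absorbed at the time $\rho$ at which it reaches zero. Before $\rho$, equation \eqref{eq:S} has a unique strong solution, since its coefficients are locally Lipschitz. It does not explode, because $e^{-\int\mu\,dt}S$ is a nonnegative local martingale.

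If the amount $a_t$ is held in the stock, the wealth satisfies
\[
dX_t^a=\big(rX_t^a+(\mu_t-r)a_t\big)dt+\sigma_tS_t^\beta a_t\,dW_t+dC_t,\qquad X_0^a=x.
\]
The set $\mathscr U_{ad}$ of admissible strategies consists of the $(\F_t)$-progressive processes $a$ that vanish from $\rho$ on and satisfy $\E\int_0^{T\wedge\rho}a_t^2S_t^{2\beta}dt<\infty$. For $\beta\ge0$ this is the class used in \cite{TTLL}. The value is
\[
V=\sup_{a\in\mathscr U_{ad}}\E\Big[-\frac1me^{-mX_T^a}\Big].
\]

In the \emph{renewal model}, $dC_t=c\,dt-d\sum_{j\le N_t}Y_j$. Here $N$ is a renewal process with strictly positive interarrival times and arrival times $T_j$, and the claims $Y_j>0$ are i.i.d.\ and independent of the arrivals. In this model we assume that
\begin{equation}\label{eq:zeta}
\zeta(t):=\E\exp\{mY_1e^{r(T-t)}\}\quad\text{is bounded on }[0,T].
\end{equation}
For $r\ge0$ this is the moment assumption of \cite{TTLL}. In the \emph{Erlang model}, the arrivals are generated by an observed Markov chain $J$ on $\{1,\dots,n\}$. It moves from $i$ to $i+1$ at rate $\lambda_i>0$, where $n+1$ means $1$, and a claim is paid at each move from $n$ to $1$. The filtration $(\G_t)$ is generated by $J$ and $C$. We set $\zeta_n=\zeta$ and $\zeta_i=1$ for $i<n$, and write $V(t,x,s,i)$ for the value of the problem started at time $t$ in phase $i$.

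We return to the general model and introduce
\begin{gather*}
Z_t=S_t^{-2\beta},\qquad \xi_t=\sqrt{Z_t},\qquad k_t=\frac{(\mu_t-r)^2}{\sigma_t^2},\qquad \theta_t=\frac{\mu_t-r}{\sigma_t}\,\xi_t,\\
B_t=W_t+\int_0^t\theta_u\,du,\qquad F=\frac12\int_0^Tk_tZ_t\,dt,\qquad b(t)=\int_t^Te^{-2\beta r(u-t)}du .
\end{gather*}
Let $0\le\underline k\le\bar k$ be constants with $\underline k\le k_t\le\bar k$. The letter $K$ denotes a constant that may change from line to line. By It\^o's formula,
\begin{equation}\label{eq:Z}
dZ_t=\big(\beta(2\beta+1)\sigma_t^2\ind_{\{t<\rho\}}-2\beta rZ_t\big)dt-2\beta\sigma_t\xi_t\,dB_t ,
\end{equation}
and the same equation holds with $(\mu_t,W)$ in place of $(r,B)$. Its coefficients grow at most linearly, so $Z$ does not explode. Thus $\rho=\infty$ when $\beta\ge0$.

For a strategy $a$, put
\begin{equation}\label{eq:pi}
\pi_t=me^{r(T-t)}\sigma_tS_t^\beta a_t\ind_{\{t<\rho\}},\qquad G_t=\int_0^t\pi_u\,dB_u,\qquad \Xi_t=-\int_0^te^{r(T-u)}dC_u .
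\end{equation}
Then $\Xi:=\Xi_T$ is the accumulated net insurance loss, admissibility means $\E\int_0^T\pi_t^2dt<\infty$, and
\begin{equation}\label{eq:utility}
\E\Big[-\frac1me^{-mX_T^a}\Big]=-\frac1me^{-mxe^{rT}}\,\E\big[e^{m\Xi-G_T}\big].
\end{equation}

\begin{lem}\label{lem:mom}
\begin{enumerate}
\item[(i)] If $B$ or $W$ is an $(\F_t)$-Brownian motion under a probability $R\ll\PP$, then $\E_R[\sup_{\tau\le u\le T}Z_u^2\,|\,\F_\tau]\le K(1+Z_\tau^2)$ for all stopping times $\tau\le T$. The same holds for $(\HH_t)$. If $\beta<-1/2$, then also $\E_R\int_0^{T\wedge\rho}S_t^{2\beta+2}dt<\infty$.
\item[(ii)] The process $L_t=\exp\{-\int_0^t\theta\,dW-\frac12\int_0^t\theta^2du\}$ is an $(\HH_t)$-martingale. There is $\delta>0$ such that $\E[(L_u/L_t)^2|\HH_t]<\infty$ a.s.\ whenever $t\le u\le(t+\delta)\wedge T$.
\end{enumerate}
\end{lem}
The proof is given in Appendix \ref{app:mom}.

\section{When the market depends on the insurance history}\label{sec:general}

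Let $\tP$ be a probability with a strictly positive $\G_T$-measurable density with respect to $\PP$, and let $d\tQ=L_T\,d\tP$. Conditional expectations given $\HH_\tau$ are the same under $\PP$ and $\tP$. Under $\tQ$, the process $B$ is an $(\HH_t)$-Brownian motion. Write $\Ent(R|\tP)=\E_R\log(dR/d\tP)$ for relative entropy. Let $\mathscr M$ be the set of probabilities $R\ll\tP$ with $\Ent(R|\tP)<\infty$ under which $B$ is an $(\F_t)$-Brownian motion.

Since $\log L_T=F-\int_0^T\theta\,dB$, Lemma \ref{lem:mom}(i) gives
\begin{equation}\label{eq:ent}
\Ent(R|\tP)=\Ent(R|\tQ)+\E_RF,\qquad \E_RF<\infty,
\end{equation}
for every $R\ll\tP$ under which $B$ is an $(\F_t)$-Brownian motion. In particular $\tQ\in\mathscr M$.

The first lemma shows that the dual bound applies to all square-integrable strategies, however long the horizon.

\begin{lem}\label{lem:weak}
Let $\pi$ be progressive and $G=\int\pi\,dB$. Suppose that $\E\int_0^T\pi_t^2dt<\infty$ and $\tE e^{-G_T}<\infty$. Then:
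\begin{enumerate}
\item[(i)] $G$ is an $(\HH_t)$-martingale under $\tQ$;
\item[(ii)] $\E[e^{-G_T}|\HH_\tau]\ge\exp\{-G_\tau-K(1+Z_\tau)\}$ for all stopping times $\tau\le T$;
\item[(iii)] $\tE e^{-G_T}\ge e^{-\Ent(R|\tP)}$ for all $R\in\mathscr M$.
\end{enumerate}
\end{lem}
The proof is given in Appendix \ref{app:weak}.

We use the following theorem of \cite{Fri,GR}, in the form of \cite[Theorem 2.1]{KS}. \emph{Suppose that $\F_0$ is trivial and that a locally bounded semimartingale has an equivalent local martingale measure of finite entropy. Then the entropy has a unique minimizer among the absolutely continuous local martingale measures. The minimizer is equivalent to the reference measure. Its log-density is a constant plus the terminal value of a stochastic integral with respect to the semimartingale, and this integral is a martingale under the minimizer.}

By L\'evy's theorem, the local martingale measures of $B$ are those under which it is a Brownian motion. Hence there are $R^*\in\mathscr M$, equivalent to $\PP$, and a predictable $\pi^*$ such that $\int\pi^*dB$ is an $R^*$-martingale and
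\begin{equation}\label{eq:memm}
H^*:=\min_{R\in\mathscr M}\Ent(R|\tP)=\Ent(R^*|\tP),\qquad \frac{dR^*}{d\tP}=\exp\Big\{H^*-\int_0^T\pi_t^*\,dB_t\Big\}.
\end{equation}
The cited theorem says nothing about the size of $\pi^*$. The next lemma is the main step of the paper.

\begin{lem}\label{lem:var}
We have $\pi_t^*=\theta_t+\beta\sigma_t\xi_tp_t$ for $t<\rho$ and $\pi_t^*=0$ for $t\ge\rho$, $dt\otimes d\PP$-a.e., where $p$ is as follows. If $\beta\ge0$, then
\begin{equation}\label{eq:p}
p_t=\E_{\hat R}\Big[\int_t^Te^{-2\beta r(u-t)}k_u\,du\,\Big|\,\F_t\Big],\qquad\text{so that}\quad \underline k\,b(t)\le p_t\le\bar k\,b(t).
\end{equation}
Here $\hat R$ is the probability given by $d\hat R=M_T\,dR^*$, with
\[
M_t=\frac{\xi_t}{\xi_0}\exp\Big\{\beta rt-\frac{\beta(\beta+1)}2\int_0^t\frac{\sigma_u^2}{Z_u}\,du\Big\}.
\]
If $\beta<0$, then
\begin{equation}\label{eq:pneg}
0\le p_t\le\bar k\,b(t)+K\ind_{\{\beta<-1/2\}}S_t^{2\beta+1},\qquad t<\rho .
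\end{equation}
\end{lem}
The proof is given in Appendix \ref{app:var}.

\begin{thm}[verification theorem]\label{thm:main}
In the model of Section \ref{sec:model}, under \eqref{eq:standing}, let $T>0$ and $r,\beta\in\mathbb R$ be arbitrary. Then $V>-\infty$ if and only if $\E e^{m\Xi}<\infty$. In that case, take $d\tP=e^{m\Xi}d\PP/\E e^{m\Xi}$ in \eqref{eq:memm}. The value is
\begin{equation}\label{eq:V}
V=-\frac1m\exp\{-mxe^{rT}-H^*\}\,\E e^{m\Xi},
\end{equation}
and it is attained in $\mathscr U_{ad}$ by
\begin{equation}\label{eq:a}
a_t^*=\frac{\ind_{\{t<\rho\}}}{me^{r(T-t)}S_t^{2\beta}}\Big(\frac{\mu_t-r}{\sigma_t^2}+\beta p_t\Big),
\end{equation}
where $p$ satisfies \eqref{eq:p} if $\beta\ge0$ and \eqref{eq:pneg} if $\beta<0$. The optimal strategy is unique up to $dt\otimes d\PP$-null sets.
\end{thm}

\begin{proof}
If $\E e^{m\Xi}<\infty$, the strategy $a=0$ has finite utility. Conversely, suppose that $\E e^{m\Xi-G_T}<\infty$ for an admissible strategy. Lemma \ref{lem:weak} applies with $d\tP/d\PP$ proportional to $e^{m\Xi}\wedge1$. Part (ii) with $\tau=0$ gives $\E[e^{-G_T}|\G_T]\ge e^{-K(1+Z_0)}$, so $\E e^{m\Xi}<\infty$.

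Now take $\tP$ as in the statement. By \eqref{eq:utility}, we have to minimize $\tE e^{-G_T}$, and this is at least $e^{-H^*}$ by Lemma \ref{lem:weak}(iii). The strategy $a^*$ corresponds to $\pi^*$ under \eqref{eq:pi}. By Lemma \ref{lem:var},
\[
|\pi_t^*|\le K\big(\xi_t+\ind_{\{\beta<-1/2\}}S_t^{\beta+1}\big)\ind_{\{t<\rho\}},
\]
so $a^*$ is admissible by Lemma \ref{lem:mom}(i). It attains $e^{-H^*}$ because the density in \eqref{eq:memm} has mean one.

By strict convexity, two optimal strategies have the same $G_T$. By Lemma \ref{lem:weak}(i) they have the same process $G$, and hence the same $\pi$.
\end{proof}

\section{When the market coefficients are constant}\label{sec:const}

Let $\mu$ and $\sigma$, and hence $k$, be constant. For $\beta\ge0$ put $\Pi\equiv1$. For $\beta<0$ put $\nu=1/(2|\beta|)$ and
\[
\Pi(u,z)=\frac1{\Gamma(\nu)}\int_0^{z/(2\ell(u))}y^{\nu-1}e^{-y}dy,\qquad \ell(u)=\beta^2\sigma^2\int_0^ue^{2\beta rw}dw .
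\]
Define
\begin{equation}\label{eq:hconst}
h(t,z)=\frac k2\Big(b(t)z+\beta(2\beta+1)\sigma^2\int_0^{T-t}b(t+u)\,\Pi(u,z)\,du\Big).
\end{equation}

\begin{thm}[verification theorem]\label{thm:const}
Suppose that $\mu,\sigma$ are constant and $\E e^{m\Xi}<\infty$. For all $T>0$ and $r,\beta\in\mathbb R$, formulas \eqref{eq:V} and \eqref{eq:a} hold with
\[
H^*=h(0,s^{-2\beta}),\qquad p_t=2\,\partial_zh(t,S_t^{-2\beta}).
\]
For $\beta\ge0$, the optimal policy is therefore
\begin{equation}\label{eq:aconst}
a_t^*=\frac{(\mu-r)+\beta(\mu-r)^2b(t)}{m\sigma^2e^{r(T-t)}S_t^{2\beta}} .
\end{equation}
\end{thm}

\begin{proof}
Now $Z$ is a functional of $B$ alone, so $\E_RF$ is the same for all $R\in\mathscr M$. By \eqref{eq:ent}, $R^*=\tQ$ and $H^*=\E_{\tQ}F$. Comparing \eqref{eq:memm} with $L_T$ gives $\int_0^T(\theta-\pi^*)dB=F-H^*$.

Next, $\tQ(\rho>u)=\Pi(u,z)$ when $Z_0=z$. This is clear for $\beta\ge0$. For $\beta<0$, equation \eqref{eq:Z} shows that $e^{2\beta rt}Z_t$ is an absorbed squared Bessel process of dimension $2-2\nu$, run with the clock $\ell$. Such a process hits zero at a time distributed as $z/(2\gamma_\nu)$, where $\gamma_\nu$ is a standard gamma variable of shape $\nu$ \cite{GY}; see also \cite{DS}.

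Take expectations in \eqref{eq:Z}, solve the resulting linear equation and integrate in time. This gives $\E_{\tQ}[\frac k2\int_t^TZ_u\,du\,|\,\F_t]=h(t,Z_t)$. Hence $H^*=h(0,Z_0)$ and
\[
\int_0^t(\theta-\pi^*)\,dB=\frac k2\int_0^tZ_u\,du+h(t,Z_t)-H^* .
\]
The function $h$ is $C^{1,2}$ on $[0,T)\times(0,\infty)$, since the $z$-derivatives of $\Pi$ are bounded, uniformly in $u$, for $z$ in compact subsets of $(0,\infty)$. It\^o's formula yields $\theta-\pi^*=-2\beta\sigma\xi\,\partial_zh$ before $\rho$.
\end{proof}

For $\beta<0$ we have $\partial_z\Pi>0$. Thus, when $\mu\ne r$, the affine policy \eqref{eq:aconst} is optimal for a negative elasticity only if $\beta=-1/2$.

In the renewal model with interarrival law $\Psi$,
\[
\E e^{m\Xi}=\exp\Big\{-mc\int_0^Te^{r(T-u)}du\Big\}\varphi(0),\qquad \varphi(t)=\E\prod_{j:\,t+T_j\le T}\zeta(t+T_j).
\]
Conditioning on $T_1$ gives $\varphi(t)=\Psi((T-t,\infty))+\int_{(0,T-t]}\zeta(t+y)\varphi(t+y)\Psi(dy)$. Under \eqref{eq:zeta}, $\varphi$ is finite for every $\Psi$. Indeed, $\PP(N_T\ge j)\le e^{\alpha T}(\E e^{-\alpha T_1})^j$ for all $\alpha>0$, so $N_T$ has all exponential moments.

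\begin{cor}\label{cor:erlang}
Consider the Erlang model under \eqref{eq:zeta}, with constant $\mu,\sigma,c$ and $\beta\ge0$. For every $T>0$ and $r\in\mathbb R$, the policy \eqref{eq:aconst} is the unique optimal strategy, and
\[
V(t,x,s,i)=-\frac1m\exp\Big\{-mxe^{r(T-t)}-\frac k2b(t)s^{-2\beta}\Big\}\psi_i(t),
\]
where $\psi_i(T)=1$ and
\[
\psi_i'=\Big(cme^{r(T-t)}+\tfrac12\beta(2\beta+1)(\mu-r)^2b(t)+\lambda_i\Big)\psi_i-\lambda_i\zeta_i\psi_{i+1}.
\]
\end{cor}

\begin{proof}
The functions $\varphi_i(t)=\E[\prod_{t<T_j\le T}\zeta(T_j)\,|\,J_t=i]$ are bounded. Conditioning on the first jump of $J$ shows that $\varphi_i'=\lambda_i\varphi_i-\lambda_i\zeta_i\varphi_{i+1}$ and $\varphi_i(T)=1$. Apply Theorem \ref{thm:const} on $[t,T]$ and collect the factors that do not involve $x$ or $s$.
\end{proof}

This is the function $v$ of \cite[(3.2), (3.5), (4.4), (4.6)]{TTLL}, so conditions 1 and 2 can be deleted from both verification theorems there. For $r\ne0$ we have $\beta b(t)=(1-e^{-2\beta r(T-t)})/(2r)$. The policy printed in \cite[(4.20)]{TTLL} has the opposite sign in this exponent; \eqref{eq:aconst} is what equations (4.3) and (4.4) of that paper give. Since \eqref{eq:aconst} does not involve $J$, it remains optimal if the phases are not observed.

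\section{When the market coefficients depend on the phase}\label{sec:phase}

Consider the Erlang model under \eqref{eq:zeta}, with $\beta>0$. While the phase is $i$, let the drift, the volatility coefficient and the premium rate be constants $\mu_i$, $\sigma_i>0$ and $c_i$. Put $k_i=(\mu_i-r)^2/\sigma_i^2$, $\underline k=\min_ik_i$ and $\bar k=\max_ik_i$. As in Section \ref{sec:const}, $\E e^{m\Xi}<\infty$. The substitution
\begin{equation}\label{eq:v}
v(t,x,s,i)=-\frac1m\exp\big\{-mxe^{r(T-t)}-h_i(t,s^{-2\beta})\big\}
\end{equation}
turns the HJB equation into
\begin{equation}\label{eq:pde}
\partial_th_i+\mathcal A_ih_i+\tfrac12k_iz+mc_ie^{r(T-t)}+\lambda_i\big(1-\zeta_i(t)e^{h_i-h_{i+1}}\big)=0,\qquad h_i(T,\cdot)=0,
\end{equation}
where
\[
\mathcal A_i=2\beta^2\sigma_i^2z\,\partial_{zz}+\big(\beta(2\beta+1)\sigma_i^2-2\beta rz\big)\partial_z .
\]
A \emph{classical solution} is continuous on $[0,T]\times(0,\infty)$ and $C^{1,2}$ on $(0,T)\times(0,\infty)$.

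\begin{lem}\label{lem:pde}
For every $T>0$, system \eqref{eq:pde} has a classical solution such that each $h_i$ is concave in $z$ and
\begin{equation}\label{eq:slope}
\underline k\,b(t)\le2\,\partial_zh_i(t,z)\le\bar k\,b(t).
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: the semigroup.} Let $P^i_u$ be the transition semigroup of the square-root diffusion with generator $\mathcal A_i$. Its transition law is a scaled noncentral chi-square law, that is, a Poisson mixture of gamma laws. Thus $P_u^ig(z)=\E g(\Sigma_0+\Sigma(z))$, where $\Sigma_0$ is a gamma variable and $\Sigma$ is an independent compound Poisson process with positive jumps and $\E\Sigma(z)=ze^{-2\beta ru}$.

The increment of a concave function over a fixed positive step decreases as the starting point increases. Since $\Sigma$ has stationary independent nonnegative increments, $P_u^i$ maps a concave function with slopes in $[\alpha,\alpha']$ to a concave function with slopes in $e^{-2\beta ru}[\alpha,\alpha']$.

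\emph{Step 2: a truncated system.} For $l\ge1$, let $f_l(y)=1-e^y$ for $y\le l$, continued along its tangent line for $y>l$. Put $\Lambda=e^l\max_i\lambda_i$ and
\[
g_i(u,y,y')=\Lambda y+\lambda_if_l\big(y-y'+\log\zeta_i(u)\big).
\]
This function is Lipschitz and concave in $(y,y')$, and nondecreasing in each of them. It increases by $\Lambda d$ when both are increased by $d$. Define
\[
(\Phi h)_i(t,\cdot)=\int_t^Te^{-\Lambda(u-t)}P^i_{u-t}\Big[\tfrac12k_iz+mc_ie^{r(T-u)}+g_i\big(u,h_i(u,z),h_{i+1}(u,z)\big)\Big]du ,
\]
where the semigroup acts on $z$. For large $\kappa$, this is a contraction on the continuous functions on $[0,T]\times[0,\infty)$ with finite norm $\sup e^{-\kappa(T-t)}|h(t,z)|/(1+z)$.

Let $K_0=\sup_{i,u}(\lambda_i\zeta_i(u)+m|c_i|e^{r(T-u)})$. Consider the nonempty closed set of those $h$ for which each $h_i(t,\cdot)$ is concave, has slopes in $\frac12b(t)[\underline k,\bar k]$, and is at least $-K_0(T-t)$. For such $h$, the bracket above is concave in $z$, has slopes in $\frac12(1+\Lambda b(u))[\underline k,\bar k]$, and is at least $-K_0(1+\Lambda(T-u))$. Since $b'=2\beta rb-1$,
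\[
\int_t^Te^{-(\Lambda+2\beta r)(u-t)}(1+\Lambda b(u))\,du=b(t),\qquad \int_t^Te^{-\Lambda(u-t)}(1+\Lambda(T-u))\,du=T-t .
\]
By Step 1 the set is invariant under $\Phi$, so it contains the fixed point $h^l$.

\emph{Step 3: regularity and the limit.} The function $h^l$ is Lipschitz in $z$. It is locally $\frac12$-H\"older in $t$, because
\[
h_i^l(t,z)=e^{-\Lambda\eps}P_\eps^i[h_i^l(t+\eps,\cdot)](z)+O(\eps(1+z))
\]
and the diffusion moves by $O(\sqrt\eps(1+z))$ in $L^1$ during time $\eps$. Also, $\zeta$ is continuous on $[0,T]$ and smooth on $(0,T)$. Hence the bracket is locally H\"older continuous in $(0,T)\times(0,\infty)$. On an interior rectangle, the linear Dirichlet problem with this source and boundary data $h_i^l$ has a classical solution \cite{Lie}, which equals $h_i^l$ by It\^o's formula and the strong Markov property. So $h^l$ is a classical solution of \eqref{eq:pde} with the last term replaced by $\lambda_if_l(h_i-h_{i+1}+\log\zeta_i)$.

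Since $f_l\le1$ and $\partial_zh^l$ is bounded, It\^o's formula gives the upper bound in
\[
-K_0(T-t)\le h_i^l(t,z)\le K(T-t)(1+z),
\]
with $K$ independent of $l$. On each bounded range of $z$, the truncation is therefore inactive for large $l$, and the nonlinear terms are uniformly bounded. Interior $L^p$ estimates give uniform local H\"older bounds on $[0,T)\times(0,\infty)$; note that $t=0$ is not part of the parabolic boundary. Interior Schauder estimates \cite{Lie} then give compactness in $C^{1,2}_{\rm loc}((0,T)\times(0,\infty))$. Any subsequential limit solves \eqref{eq:pde}, is concave and satisfies \eqref{eq:slope}. The last display gives continuity at $T$.
\end{proof}

\begin{thm}[verification theorem]\label{thm:phase}
In the phase-dependent Erlang model with $\beta>0$ and \eqref{eq:zeta}, let $T>0$ and $r\in\mathbb R$ be arbitrary. The function $h$ of Lemma \ref{lem:pde} is the only classical solution of \eqref{eq:pde} with bounded $z$-derivative. The value function is $V=v$, with $v$ as in \eqref{eq:v}, and the unique optimal policy is
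\[
a_t^*=\frac1{me^{r(T-t)}S_t^{2\beta}}\Big(\frac{\mu_i-r}{\sigma_i^2}+2\beta\,\partial_zh_i(t,S_t^{-2\beta})\Big),\qquad i=J_{t-}.
\]
\end{thm}
The proof is given in Appendix \ref{app:phase}.

\section{Sensitivity Analysis}\label{sec:sens}

The policy \eqref{eq:a} consists of a myopic term and a hedging term proportional to $\beta p_t$. The hedging term is nonnegative for $\beta>0$ and nonpositive for $\beta<0$. For $\beta\ge0$, the law of the claims can move $p_t$ only within $[\underline k\,b(t),\bar k\,b(t)]$, and it has no effect on the policy if $k$ is deterministic. With constant coefficients and the parameters of \cite{TTLL}, namely $\mu=0.2$, $r=0.18$, $\sigma=0.3$, $T=2$ and $\beta=m=s=1$, formula \eqref{eq:aconst} gives $a_0^*\approx0.159$. The printed formula \cite[(4.20)]{TTLL} gives $0.146$.

When $k$ varies with the phase, the coefficient $p$ depends on the price. At low prices it is determined by the least favourable phase alone.

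\begin{prop}\label{prop:sens}
In the setting of Theorem \ref{thm:phase}, let $0<t<T$ and $p(t,s,i)=2\partial_zh_i(t,s^{-2\beta})$. Then $p(t,s,i)$ is nondecreasing in $s$, and
\[
\lim_{s\downarrow0}p(t,s,i)=b(t)\min_jk_j\qquad\text{for every }i .
\]
The functions $h_i(t,\cdot)$ are affine for all $i$ and $t$ if and only if $k_1=\dots=k_n$.
\end{prop}

\begin{proof}
Monotonicity is the concavity of $h_i$ in $z$. By concavity and \eqref{eq:slope}, the limit follows once we show that $\limsup_{z\to\infty}2h_i(t,z)/z\le\underline k\,b(t)$. For this inequality we may shift time and take $t=0$.

Choose $j$ with $k_j=\underline k$, and let $A=\{J_u=j\text{ for }\eps\le u\le T\}$. This event lies in $\G_T$ and has positive probability. So $R=\tQ(\cdot\,|A)$ belongs to $\mathscr M$, and $\Ent(R|\tQ)=-\log\tP(A)$ does not depend on $z$. By \eqref{eq:Z}, $\E_RZ_u\le ze^{-2\beta ru}+K$. Theorems \ref{thm:main} and \ref{thm:phase}, with \eqref{eq:ent}, give
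\[
h_i(0,z)+\log\E e^{m\Xi}=H^*\le-\log\tP(A)+\tfrac12\big(\underline k\,b(0)+K\eps\big)z+K .
\]
Divide by $z$, let $z\to\infty$, and then let $\eps\downarrow0$.

If all the $h_i(t,\cdot)$ are affine, their common slope is thus $\frac12\underline k\,b(t)$. The coefficient of $z$ in \eqref{eq:pde} is then $\frac12(k_i-\underline k)$, which must vanish. The converse follows from \eqref{eq:slope}.
\end{proof}

\section{Conclusion}\label{sec:concl}

The restrictions in the verification theorems of \cite{TTLL} are unnecessary, and the class of admissible strategies need not be changed to remove them. Under \eqref{eq:standing}, a unique square-integrable optimal strategy exists for every horizon and elasticity as soon as $\E e^{m\Xi}<\infty$, even if the market coefficients depend on the whole insurance history. The arguments use the independence of that history from the Brownian motion of the stock, and the classical HJB solution with phase-dependent coefficients has been constructed for $\beta>0$.

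\appendix

\section{Proof of Lemma \ref{lem:mom}}\label{app:mom}

(i) The coefficients of \eqref{eq:Z} have linear growth. The moment bound follows from localization and the Burkholder--Davis--Gundy and Gronwall inequalities. If $\beta<-1/2$, then $S\le1+Z$. Thus the local martingale $e^{-rt}S_t$, or $e^{-\int\mu\,dt}S$ in the case of $W$, has a square-integrable supremum. Its quadratic variation is therefore integrable, and it dominates a positive multiple of $\int_0^{T\wedge\rho}S_t^{2\beta+2}dt$.

(ii) Choose $K_1>0$ such that the $\PP$-drift of $Z$ is at most $K_1(1+Z)$ and $d\langle Z\rangle\le2K_1Z\,dt$. Put $\delta=1/(6\bar k+2K_1)$. For $t\le u\le(t+\delta)\wedge T$, It\^o's formula shows that
\[
\exp\Big\{\frac{t+\delta-u}{\delta}Z_u+6\int_t^u\theta_w^2\,dw-K_1(u-t)\Big\}
\]
is a positive local supermartingale in $u$ for the filtration $(\HH_u)$. Hence
\[
\E\Big[\exp\Big\{6\int_t^u\theta_w^2\,dw\Big\}\Big|\HH_t\Big]\le e^{Z_t+K_1\delta}.
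\]
Novikov's criterion, applied on the events $\{Z_t\le l\}$, gives $\E[L_u/L_t|\HH_t]=1$. Iterating over intervals of length $\delta$ shows that $L$ is a martingale. Finally,
\[
\Big(\frac{L_u}{L_t}\Big)^2=\Big(\exp\Big\{-4\int_t^u\theta\,dW-8\int_t^u\theta^2dw\Big\}\Big)^{1/2}\exp\Big\{3\int_t^u\theta^2dw\Big\},
\]
and the conditional Cauchy--Schwarz inequality completes the proof. \qed

\section{Proof of Lemma \ref{lem:weak}}\label{app:weak}

We use Young's inequality in the form
\begin{equation}\label{eq:young}
D\,y^+\le e^y+D\log^+D,\qquad D\ge0,\ y\in\mathbb R .
\end{equation}

(i) Since $\Ent(\tQ|\tP)<\infty$, \eqref{eq:young} gives $G_T^-\in L^1(\tQ)$. Take a partition $(t_j)$ of $[0,T]$ with mesh at most $\delta$. By Bayes' rule, the Cauchy--Schwarz inequality and Lemma \ref{lem:mom}(ii),
\[
\kappa_j:=\E_{\tQ}\Big[\Big(\int_{t_j}^{t_{j+1}}\pi^2dt\Big)^{1/2}\Big|\HH_{t_j}\Big]\le\E\Big[\frac{L_{t_{j+1}}^2}{L_{t_j}^2}\Big|\HH_{t_j}\Big]^{1/2}\E\Big[\int_{t_j}^{t_{j+1}}\pi^2dt\,\Big|\HH_{t_j}\Big]^{1/2}<\infty\quad\text{a.s.}
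\]
By Davis' inequality, $\ind_{\{\kappa_j+|G_{t_j}|\le l\}}G$ is a $\tQ$-martingale on $[t_j,t_{j+1}]$ for every $l$. These events increase to a set of full measure. So if $G_{t_{j+1}}^-\in L^1(\tQ)$, then $G_t=\E_{\tQ}[G_{t_{j+1}}|\HH_t]$ on this interval and $G_{t_j}^-\in L^1(\tQ)$. Backward induction gives $G_t=\E_{\tQ}[G_T|\HH_t]$ for all $t$. At $t=0$ this yields $\E_{\tQ}G_T=0$, so $G_T$ is integrable and $G$ is a martingale.

(ii) By Bayes' rule, Jensen's inequality and part (i),
\begin{align*}
\E[e^{-G_T}|\HH_\tau]&=\E_{\tQ}\Big[\exp\Big\{-G_T+\int_\tau^T\theta\,dB-\frac12\int_\tau^T\theta^2dt\Big\}\Big|\HH_\tau\Big]\\
&\ge\exp\Big\{-G_\tau-\frac12\E_{\tQ}\Big[\int_\tau^Tk_tZ_t\,dt\,\Big|\HH_\tau\Big]\Big\}.
\end{align*}
Now apply Lemma \ref{lem:mom}(i).

(iii) Let $D=dR/d\tP$. For $(\F_t)$-stopping times $\tau\le T$, put $y_\tau=-G_\tau-K(1+Z_\tau)$, with $K$ from (ii). By (ii), the family $\{e^{y_\tau}\}$ is uniformly integrable under $\tP$. By \eqref{eq:young},
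\[
D\,G_\tau^-\le e^{y_\tau}+D\log^+D+KD\Big(1+\sup_{t\le T}Z_t\Big).
\]
The last two terms are $\tP$-integrable, so $\{G_\tau^-\}$ is uniformly integrable under $R$. As $G$ is an $R$-local martingale, Fatou's lemma along a localizing sequence gives $\E_RG_T\le0$. Jensen's inequality now yields
\[
\tE e^{-G_T}\ge\E_R\,e^{-G_T-\log D}\ge e^{-\E_RG_T-\Ent(R|\tP)}\ge e^{-\Ent(R|\tP)} .
\]
This proves the lemma. \qed

\section{Proof of Lemma \ref{lem:var}}\label{app:var}

Put $\phi=\theta-\pi^*$. Then $\int\phi\,dB$ is an $R^*$-martingale, and \eqref{eq:memm} becomes
\begin{equation}\label{eq:dens}
\log\frac{dR^*}{d\tQ}=H^*+\int_0^T\phi\,dB-F .
\end{equation}
The price is the strong solution of $dS=S(r\,dt+\sigma S^\beta dB)$. Hence $(\G_t)$ and $B$ generate $(\F_t)$. They are independent under $\tQ$. We may therefore work on a product space with points $(\omega,w)$, where $\G_T$ is carried by $\omega$, $B$ is the path $w$, and $\tQ$ is the product of $\tP|_{\G_T}$ and Wiener measure.

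\emph{Step 1: a variational inequality.} Fix $l\ge1$, times $t_1<t_2$ and $A\in\F_{t_1}$. Set
\[
\tau=\inf\Big\{t:|B_t|+\int_0^t\phi^2du\ge l\Big\}\wedge T,\qquad \eta=\ind_A\ind_{(t_1,t_2]}\ind_{[0,\tau]} .
\]
For $|\eps|\le1$ define
\[
\mathcal E_\eps=\exp\Big\{\eps\int_0^T\eta\,dB-\frac{\eps^2}2\int_0^T\eta^2dt\Big\},\qquad \Theta_\eps(\omega,w)=\Big(\omega,\;w-\eps\int_0^\cdot\eta_t(\omega,w)\,dt\Big).
\]
The variable $\mathcal E_\eps$ is bounded and $\F_\tau$-measurable, and it tends to $1$ uniformly as $\eps\to0$. Write $\E^\eps$ for expectation under $\mathcal E_\eps R^*$, and put $B^\eps=B\circ\Theta_\eps$, $Z^\eps=Z\circ\Theta_\eps$, and so on. The map $\Theta_\eps$ does not change $\mu$ and $\sigma$.

By Girsanov's theorem in $(\HH_t)$, the image of $\mathcal E_\eps\tQ$ under $\Theta_\eps$ is $\tQ$. In particular $\Theta_\eps$ preserves null sets, and $S^\eps$ solves the price equation driven by $B^\eps$. Let $R_\eps$ be the image of $\mathcal E_\eps R^*$. By Girsanov's theorem in $(\F_t)$, $B^\eps$ is a Brownian motion under $\mathcal E_\eps R^*$. Since $\Theta_\eps^{-1}\F_t\subset\F_t$, it follows that $B$ is an $(\F_t)$-Brownian motion under $R_\eps$.

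Relative entropy does not increase when both measures are mapped by $\Theta_\eps$. By minimality of $R^*$, \eqref{eq:ent} and \eqref{eq:dens},
\[
H^*\le\Ent(R_\eps|\tQ)+\E_{R_\eps}F\le\Ent(\mathcal E_\eps R^*|\mathcal E_\eps\tQ)+\E^\eps F^\eps=H^*+\E^\eps\Big[\int_0^T\phi\,dB+F^\eps-F\Big].
\]
Optional stopping under $R^*$, followed by Girsanov's theorem, gives
\[
\E^\eps\int_0^T\phi\,dB=\E^\eps\int_0^\tau\phi\,dB=\eps\,\E^\eps\int_0^T\phi\eta\,dt .
\]
Thus, for both signs of $\eps$,
\begin{equation}\label{eq:varineq}
\E^\eps\Big[\eps\int_0^T\phi_t\eta_t\,dt+\frac12\int_0^Tk_u(Z_u^\eps-Z_u)\,du\Big]\ge0 .
\end{equation}

The sets $A\times(t_1,t_2]$ form a semiring that generates the predictable $\sigma$-field on $\Omega\times(0,T]$, and $\tau=T$ for all large $l$ almost surely. So an equality or inequality between two predictable processes, integrable on each $[0,\tau]$, holds a.e.\ if it holds after integration against every $\eta\,dt\,dR^*$.

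Let $\gamma=\beta(\beta+1)/2$. Before $\rho$, It\^o's formula gives
\begin{equation}\label{eq:xi}
d\xi=\Big(\frac{\gamma\sigma^2}{\xi}-\beta r\xi\Big)dt-\beta\sigma\,dB .
\end{equation}
Subtracting this from the equation for $\xi^\eps$ leaves a linear ordinary differential equation. As long as both processes are positive, its solution is
\begin{equation}\label{eq:diff}
\xi_u^\eps-\xi_u=\eps\beta\int_0^u\sigma_t\eta_t\exp\Big\{-\int_t^u\Big(\frac{\gamma\sigma_y^2}{\xi_y\xi_y^\eps}+\beta r\Big)dy\Big\}dt .
\end{equation}

\emph{Step 2: the case $\beta\ge0$.} Here $\gamma\ge0$, so \eqref{eq:diff} gives $\sup_u|\xi_u^\eps-\xi_u|\le K|\eps|$ and $|Z_u^\eps-Z_u|\le K|\eps|(1+\xi_u)$. Divide \eqref{eq:varineq} by $|\eps|$ and let $\eps\to0$ from each side. By dominated convergence and Fubini's theorem,
\[
\E_{R^*}\int_0^T\eta_t\Big[\phi_t+\beta\sigma_t\int_t^Tk_u\xi_u\exp\Big\{-\int_t^u\Big(\frac{\gamma\sigma_y^2}{Z_y}+\beta r\Big)dy\Big\}du\Big]dt=0 .
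\]
The integrand of the $u$-integral equals $\xi_tk_ue^{-2\beta r(u-t)}M_u/M_t$. By \eqref{eq:xi},
\[
dM_t=-\frac{\beta\sigma_t}{\xi_0}\exp\Big\{\beta rt-\gamma\int_0^t\frac{\sigma_u^2}{Z_u}du\Big\}dB_t .
\]
This integrand is bounded, so $M$ is a positive $R^*$-martingale with $M_0=1$. Conditioning on $\F_t$ and using Bayes' rule, we obtain $\phi_t=-\beta\sigma_t\xi_tp_t$ a.e., with $p$ as in \eqref{eq:p}.

\emph{Step 3: the case $\beta<0$.} By \eqref{eq:diff}, $Z^\eps\le Z$ for $\eps>0$ and $Z^\eps\ge Z$ for $\eps<0$, until the smaller process is absorbed. The order persists afterwards. Taking $\eps\downarrow0$ in \eqref{eq:varineq} gives $\E_{R^*}\int\phi\eta\,dt\ge0$. Hence $\phi\ge0$.

Now let $\eps<0$ and $q=-2\beta$, so that $Z=S^q$. Write \eqref{eq:Z} for $Z$ and $Z^\eps$ in terms of $B^\eps$, using $dB=dB^\eps-|\eps|\eta\,dt$. The stochastic integrals are martingales by Lemma \ref{lem:mom}(i), applied under $R^*$ and $R_\eps$. Subtract the two equations, take expectations and integrate in time to get
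\begin{equation}\label{eq:gap}
\E^\eps\int_0^T(Z_u^\eps-Z_u)\,du=\E^\eps\int_0^Tb(t)\Big[|\eps|q\sigma_t\xi_t\eta_t+\frac{q(q-1)}2\sigma_t^2\ind_{\{Z_t=0<Z_t^\eps\}}\Big]dt .
\end{equation}
If $q\le1$, the last term is nonpositive.

Suppose that $q>1$. The process $y_t=e^{-rt}S_t^\eps$ is a nonnegative local martingale under $\mathcal E_\eps R^*$. While it is positive, $y^q$ has drift $\frac12q(q-1)\sigma_t^2e^{-qrt}$, which is at least a constant $c_0>0$. On $\{\rho<T\}$, let $\rho'$ be the first time from $\rho$ on at which $y\notin(0,1)$, capped at $T$. If $y_\rho<1$, optional stopping gives
\[
c_0\,\E^\eps[\rho'-\rho\,|\F_\rho]\le\E^\eps[y_{\rho'}^q|\F_\rho]\le\E^\eps[y_{\rho'}|\F_\rho]\le y_\rho ,
\]
and the conditional probability that $y_{\rho'}=1$ is at most $y_\rho$. Hence
\[
\E^\eps\Big[\int_\rho^T\ind_{\{y_t>0\}}dt\,\Big|\F_\rho\Big]\le(c_0^{-1}+T)\,y_\rho ,
\]
and this is trivially true if $y_\rho\ge1$. The nonnegative process $y_t-e^{-rt}S_t$ starts at zero. It is the sum of a local martingale and $|\eps|\int_0^{t\wedge\rho}e^{-ru}\sigma_uS_u^{\beta+1}\eta_u\,du$. By Fatou's lemma,
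\[
\E^\eps\int_0^T\ind_{\{Z_t=0<Z_t^\eps\}}dt\le K\,\E^\eps[y_\rho\ind_{\{\rho<T\}}]\le K|\eps|\,\E^\eps\int_0^{T\wedge\rho}S_t^{\beta+1}\eta_t\,dt .
\]
Here $K$ does not depend on $\eta$ or $\eps$, and the right-hand side is finite by Lemma \ref{lem:mom}(i).

Insert \eqref{eq:gap} and these estimates in \eqref{eq:varineq}, use $k\le\bar k$, divide by $|\eps|$ and let $\eps\uparrow0$. Since $\eta$ is arbitrary,
\[
0\le\phi_t\le\Big(|\beta|\bar k\,b(t)\sigma_t\xi_t+K\ind_{\{q>1\}}S_t^{\beta+1}\Big)\ind_{\{t<\rho\}}\qquad\text{a.e.}
\]
From $\rho$ on, $\theta=\phi=0$, so $\pi^*=0$. Before $\rho$, the process $p=\phi/(|\beta|\sigma\xi)$ satisfies \eqref{eq:pneg}. \qed

\section{Proof of Theorem \ref{thm:phase}}\label{app:phase}

Let $h$ be any classical solution with bounded $z$-derivative. By a time shift it suffices to start at time $0$, with $J_0=i$ and $Z_0=z$. The stated policy corresponds to
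\[
\pi_t=\theta_t+2\beta\sigma_t\xi_t\,\partial_zh_{J_{t-}}(t,Z_t).
\]
It is admissible because $|\pi|\le K\xi$. Put
\[
D_t=\exp\big\{h_i(0,z)-h_{J_t}(t,Z_t)-G_t+m\Xi_t\big\}.
\]
While the phase is $j$, equation \eqref{eq:Z} gives
\[
d\log D=-\big(\partial_th_j+\mathcal A_jh_j+mc_je^{r(T-t)}\big)dt-\theta\,dB ,
\]
and the relative jumps of $D$ have compensator $\lambda_j(\zeta_je^{h_j-h_{j+1}}-1)dt$. Since $dB=dW+\theta\,dt$ and $\theta^2=k_jZ$, equation \eqref{eq:pde} says that the drift of $D$ vanishes. Thus
\[
dD=D_-(-\theta\,dW+dM'),
\]
where $M'$ is a compensated sum of jumps. This identity extends to the endpoints $0$ and $T$, since $h$ is continuous and $\partial_zh$ is bounded. It shows that $D$ and $DB$ are local martingales.

We show that $D$ is a martingale. Let $\tau_l$ be the exit time of $S$ from $(1/l,l)$. Up to $\tau_l$, the processes $h_J(\cdot,Z)$, $\theta$ and $\pi$ are bounded. Hence
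\[
\sup_{t\le\tau_l\wedge T}D_t\le K_l\exp\Big\{m\sum_{T_j\le T}e^{r(T-T_j)}Y_j\Big\}\,\sup_{t\le T}\exp\Big\{-\int_0^{t\wedge\tau_l}\pi\,dW\Big\}.
\]
The first exponential is $\G_T$-measurable and integrable. The last factor has a bounded conditional expectation given $\G_T$. So $D$ stopped at $\tau_l$ is a martingale, and $dR_l=D_{\tau_l\wedge T}\,d\PP$ defines a probability under which $B$ stopped at $\tau_l$ is a local martingale.

The price equation and \eqref{eq:Z} then give $\E_{R_l}[S_{\tau_l\wedge T}+Z_{\tau_l\wedge T}]\le K$, uniformly in $l$. Consequently,
\[
\E D_T\ge R_l(\tau_l>T)\ge1-\frac{K}{\min(l,l^{2\beta})}\longrightarrow1 ,
\]
and $D$ is a martingale.

Under $dR=D_T\,d\PP$, the process $B$ is a Brownian motion, and $G$ is a martingale by Lemma \ref{lem:mom}(i). With $\tP$ as in Theorem \ref{thm:main}, we have $dR/d\tP=e^{h_i(0,z)-G_T}\,\E e^{m\Xi}$. Therefore
\[
\Ent(R|\tP)=h_i(0,z)+\log\E e^{m\Xi}<\infty,\qquad \tE e^{-G_T}=e^{-\Ent(R|\tP)} .
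\]
By Lemma \ref{lem:weak}(iii) the policy is optimal, and \eqref{eq:utility} gives $V=v$. This identity determines $h$, so the solution is unique. Uniqueness of the policy is part of Theorem \ref{thm:main}. \qed

\end{document}
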